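\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\gs}{\gamma^*}

\begin{document}

\title{Approximate furthest neighbors in every $\ell_p$ norm with an exponent
independent of $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate furthest neighbors in every $\ell_p$ norm}
\institute{}
\maketitle

\begin{abstract}
We give a data-dependent hashing algorithm, {\tt QuantileHash}, that finds
$(1+\epsilon)$-approximate furthest neighbors in every $\ell_p$ norm with search
time $\tO(d\,n^{1-\Omega(\epsilon/\log(1/\epsilon))})$ and subquadratic setup
time. Neither the exponent nor the hidden factors depend on $p$. For nearest
neighbors, such a result would refute the Strong Exponential Time Hypothesis. As
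$p$ grows, our search exponent for approximation factor $c\le1+\sqrt2$ tends to
$1-\ln c/\ln\frac{c+1}{c-1}$. We prove that this limit, and the accompanying
tradeoff between time and space, are optimal for data-dependent filter trees. We
also show that, for large finite $p$, the threshold at which a fixed list of
candidates can serve every query tends to $1+\sqrt2$.
\end{abstract}

\section{Introduction}

In {\it furthest neighbor search} we store $n$ points of $\R^d$ so that, given a
query, we can quickly find a stored point as far from it as possible. The problem
arises in clustering and in diversifying recommendations, and $n$ such queries
give the diameter of the dataset. In high dimensions one settles for approximate
answers, which are usually found by random projection.

Curtin and Gardner \cite{cg} argued that the problem is structurally unlike
nearest neighbor search. Its answers tend to be outlying points, so hash tables
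should be built from the data. Their {\tt DrusillaHash} does this and is fast in
practice, but its guaranteed variant may scan the whole dataset. They suggested
combining data-dependent selection with randomization, and moving beyond the
Euclidean distance.

We take both steps for the $\ell_p$ norms. Random projections handle $p\le2$, and
$p=\infty$ is trivial. For $2<p<\infty$ we know of no published algorithm with
sublinear search time and approximation factor near $1$ in high dimensions. Our
results are expressed through the function
\begin{equation}
\gs(c)=\frac{\ln c}{\ln\frac{c+1}{c-1}},\qquad 1<c\le1+\sqrt2 .
\end{equation}
It increases from $0$ to $1$, and $\gs(1+\epsilon)\sim\epsilon/\ln(1/\epsilon)$ as
$\epsilon\to0$. We obtain:

\begin{itemize}
\item {\tt QuantileHash}, a $c$-approximation with search time
$\tO(dn^{1-\gamma})$ and setup time $\tO(dn^{2-\gamma})$. Here
$\gamma\ge\gs(c)/200$ for {\it every} $p$, and $\gamma\to\gs(c)$ as $p\to\infty$
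(Theorem \ref{thm:main}). It also approximates the diameter in time
$\tO(dn^{2-\gamma})$.

\item A sharp threshold for fixed candidate lists, such as those of {\tt
DrusillaHash}. For $c>1+\sqrt2$ and large finite $p$, a list of size independent
of $n$ and $d$ serves all queries (Theorem \ref{thm:list}). For $c<1+\sqrt2$, the
list may have to contain all $n$ points (Theorem \ref{thm:lower}).

\item Lower bounds that match both exponents of {\tt QuantileHash} as
$p\to\infty$, in a model of data-dependent hashing that contains it (Theorem
\ref{thm:lower}). In this model, the best $\gamma$ valid for all $p$ is therefore
$\Theta(\epsilon/\log(1/\epsilon))$.
\end{itemize}

\section{Notation and formal problem description}

The reference set $P\subset\R^d$ has $n$ points, $\|\cdot\|$ is the $\ell_p$ norm,
and $F(q)=\max_{x\in P}\|x-q\|$. A point $x\in P$ is a {\it $c$-approximate
furthest neighbor} of $q\in\R^d$ if
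\begin{equation}
\|x-q\|\ge F(q)/c .
\end{equation}

We use a real RAM in which powers and exponential random variables cost one
operation. The notation $\tO$ hides a fixed power of $\log n$ and constants that
depend on the accuracy parameters. It hides no dependence on $p$ or $d$. We write
$u_+=\max(u,0)$, and $[\,\cdot\,]$ for the indicator of a condition.

\section{Related work}

In Euclidean space, short fixed lists give a factor of about $\sqrt2$ and cannot
do better \cite{giv,as,psss}. Goel, Indyk and Varadarajan \cite{giv} obtained
smaller factors by a reduction to nearest neighbor search. Indyk \cite{indyk03}
reached search time $\tO(dn^{1/c^2})$. Pagh et~al.\ \cite{psss} simplified his
method, and Banihashem et~al.\ \cite{bgg} made it robust to adaptive queries.

More recently, Andoni, Jiang and Zharkov \cite{ajz} improved the exponents in
Hamming space through a regularity lemma. For Euclidean $c<\sqrt2$, Hajiaghayi and
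Monemizadeh \cite{hm} obtained update exponent $2/c^2-1$ for dynamic diameter, and
search exponent $c^2(2-c^2)$ in near-linear space. Like them, we use an average
distance as a baseline answer. Their subsequent reduction to angular search rests
on a Euclidean identity. For $p\le2$ the Euclidean methods remain faster than
ours.

For $p>2$, nearest neighbor search has been studied with approximation factors
that grow with $p$ \cite{bg,kp}. Below factor $3$, that problem cannot have a
sublinear exponent independent of $p$ with polynomial setup, unless the
(randomized) Strong Exponential Time Hypothesis fails. Indeed, orthogonal vectors
reduces to distinguishing $\ell_\infty$ distances $1$ and $3$
\cite{indyk01,williams}, and $p=O(\log d)$ nearly preserves this gap.

Our recursion borrows the branching process of Christiani and Pagh \cite{cp} for
set similarity. There, as in Chen's work on maximum inner products \cite{chen},
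the saving in the exponent is a ratio of two logarithms. Our main step is a
data-dependent decomposition of the $\ell_p$ distance that makes both logarithms
proportional to $p$. Our lower bound uses the hypercontractive method of Andoni
et~al.\ \cite{alrw}, which Ahle and Knudsen \cite{ak} applied to biased bits. We
handle data dependence by bounding description length, following Andoni and
Razenshteyn \cite{ar}.

\section{Distribution of distances along a coordinate}

Let $p<\infty$. For a set $Q\subseteq P$ of $N$ points, define $D_i(y)\ge0$ by
$D_i(y)^p=\frac1N\sum_{x\in Q}|x_i-y|^p$. Then $\sum_iD_i(q_i)^p$ is the average
of $\|x-q\|^p$ over $Q$. We first observe that this average can be nearly matched
without a scan.

\begin{lemma}\label{lem:mean}
Fix $\delta\in(0,1]$. After $\tO(dN)$ setup time, we can do the following for any
$q$ in time $\tO(d)$:
\begin{enumerate}
\item[(a)] compute, for every $i$, a number between $D_i(q_i)^p$ and
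$(1+\delta)D_i(q_i)^p$;
\item[(b)] find $x\in Q$ with $(1+\delta)\|x-q\|^p\ge\sum_iD_i(q_i)^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_1\ge\dots\ge u_N\ge0$ and $\eta\in(0,1]$. Read only the $O(\eta^{-1}\log n)$
terms with indices $j_0=1$, $j_{k+1}=\lceil(1+\eta)j_k\rceil$, and replace each
other term by the last one read before it. The number of terms above any given
level does not decrease, and it grows by a factor of at most $1+\eta$. Integrating
over levels, the same holds for the sum. With each coordinate sorted in advance,
apply this to $(x_i-q_i)_+^p$ and to $(q_i-x_i)_+^p$. This gives (a).

For (b), build a balanced binary tree on $Q$ and store the sorted coordinates at
each node. Descend by always taking the child with the larger estimated average,
using $\eta=\delta/(2\lceil\log_2n\rceil)$. Each step loses a factor of at most
$1+\eta$, so the total loss is at most $e^{\delta/2}\le1+\delta$. \qed
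\end{proof}

The difficulty is to find a point much further than average. A natural approach is
to sample a coordinate $i$ and a level $\lambda$, and keep the points with
$|x_i-q_i|^p\ge\lambda$. Each point is then kept at a rate proportional to
$\|x-q\|^p$. To limit the cost, we give each reference value a window of levels at
which it is stored, and each query value a window of levels at which it searches.
The next lemma shows that short windows suffice. What they miss is bounded by a
term that depends only on the point plus a term that depends only on the query.

Fix $K\in(1,1+\sqrt2]$ and put
\begin{equation}
R=\frac{K+1}{K-1},\qquad\delta=\frac1R,\qquad\Lambda=R^{p+1}.
\end{equation}
Then $R\ge1+\sqrt2\ge K$ and $K=\frac{R+1}{R-1}\ge(1+\delta)^2$. We will also use
\begin{equation}\label{eq:identity}
\frac1K+\frac1R+\frac1{KR}=1 .
\end{equation}

Consider one coordinate and drop its index. Let $X$ be the value of a uniformly
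random point of $Q$, so that $D(y)^p=\E|X-y|^p$. The {\bf depth} of a reference
value $x$ is $\alpha(x)=\min\{\Pr(X\ge x),\Pr(X\le x)\}$. Call $x$ {\bf rare} if
$\alpha(x)<1/\Lambda$. Take any center $z$, and let $m=D(z)$. The window of $x$ is
$(h^-(x),h^+(x)]$, where
\begin{align}
h^-(x)&=K^p\max(|x-z|,Rm)^p\;[\,x\text{ is rare}\,],\\
h^+(x)&=h^0(x)+\Lambda m^p,\qquad
h^0(x)=\Big(\tfrac K{K-1}(|x-z|+m)\Big)^p[\,\alpha(x)<K^{-p}\,].
\end{align}
For a query value $y$, take any $v\ge\max(D(y),m)$. The window of $y$ is
$(g^-,g^+]$, where
\begin{equation}
g^-=(Kv)^p\;[\,(Kv)^p>\Lambda m^p\,],\qquad g^+=\Lambda v^p .
\end{equation}
Finally, the {\bf excess} of $x$ is $e(x)=\big(|x-y|^p-\max(h^-(x),g^-)\big)_+$.

\begin{lemma}\label{lem:window}
With these definitions:
\begin{enumerate}
\item[(a)] if $e(x)>0$, then $|x-y|^p\le\min(h^+(x),g^+)$;
\item[(b)] $\E h^-(X)\le2(Km)^p$ and $\E h^+(X)\le2\Lambda m^p$;
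\item[(c)] $\E e(X)+\E h^-(X)+g^-\le K^{4p}v^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi=|x-y|$. All values on one side of $x$ are at distance at least $\phi$
from $y$. Also $|y-z|\le D(y)+D(z)\le v+m$. Hence
\begin{equation}\label{eq:basic}
\alpha(x)\,\phi^p\le v^p\qquad\text{and}\qquad\phi\le|x-z|+m+v .
\end{equation}
Considering the two tails separately gives $\Pr(\alpha(X)<\beta)\le2\beta$ for
every $\beta>0$.

(a) If $x$ is not rare, then $\phi^p\le\Lambda v^p$ by \eqref{eq:basic}. If $x$ is
rare, then $e(x)>0$ gives $|x-z|<\phi/K$ and $m<\phi/(KR)$. By \eqref{eq:basic}
and \eqref{eq:identity},
\begin{equation}\label{eq:rare}
\phi\le Rv\qquad\text{whenever $x$ is rare and $e(x)>0$.}
\end{equation}
In both cases $\phi^p\le g^+$.

If $\phi>Kv$, then \eqref{eq:basic} gives $\alpha(x)<K^{-p}$ and
$\phi\le|x-z|+m+\phi/K$. Thus
\begin{equation}\label{eq:far}
\phi^p\le h^0(x)\qquad\text{whenever $\phi>Kv$.}
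\end{equation}
If instead $\phi\le Kv$, then $g^-<\phi^p\le(Kv)^p$. The indicator in $g^-$ must
therefore vanish, so $\phi^p\le\Lambda m^p$. In both cases $\phi^p\le h^+(x)$.

(b) Let $I^p=\E\,|X-z|^p[X\text{ is rare}]$, so that $I\le m$. Rare values have
probability at most $2/\Lambda$, and so
\begin{equation}\label{eq:hminus}
\E h^-(X)\le K^p(I^p+2\delta m^p)\le2(Km)^p .
\end{equation}
Minkowski's inequality gives
$(\E h^0(X))^{1/p}\le\frac K{K-1}(m+2^{1/p}m/K)\le2^{1/p}Rm$. Therefore
$\E h^0(X)\le2(Rm)^p\le\Lambda m^p$.

(c) First suppose $(Kv)^p>\Lambda m^p$, which means $(Rm)^p<\delta(Kv)^p$. Then
$e\le h^0$ by \eqref{eq:far}. Both $\E e(X)$ and $\E h^-(X)$ are thus at most
$2(Rm)^p$, and the sum in (c) is at most $(1+4\delta)(Kv)^p$.

Otherwise $g^-=0$. Let $J^p=\E\,|X-y|^p[X\text{ is rare}]$. Using
\eqref{eq:rare} for the rare values and $e\le\phi^p$ for the others,
\begin{equation}\label{eq:excess}
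\E e(X)\le v^p-J^p+2\delta v^p .
\end{equation}
By Minkowski's inequality, $I-J\le|y-z|(2/\Lambda)^{1/p}\le2\delta v$. Since
$I\le v$, it follows that $I^p-J^p\le2p\delta v^p$. Multiply the right side of
\eqref{eq:excess} by $K^p$ and add the first bound in \eqref{eq:hminus}. The sum
in (c) is then at most $(1+4\delta+2p\delta)(Kv)^p$.

In either case (c) follows, because $1+6p\delta\le(1+\delta)^{6p}\le K^{3p}$. \qed
\end{proof}

\section{The algorithm: {\tt QuantileHash}}

We first work at one distance scale. Call $x$ {\bf far} from $q$ if
$\|x-q\|^p\ge1/K$. For a parameter $C>1$, the task is to report a far point
whenever some $x^*\in P$ has $\|x^*-q\|^p\ge C$. Put
\begin{equation}\label{eq:gamma}
M=\frac{R^{p+5}}2,\qquad\gamma=\frac p{p+5}\,\gs(K),\qquad\rho=1-\gamma ,
\end{equation}
so that $(2M)^\gamma=K^p$. We use two settings of the remaining parameters. The
first serves every $p$, and the second is sharp for large $p$.
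\begin{itemize}
\item {\bf Setting A:} $W=0$ and $C=K^{6p}$.
\item {\bf Setting B:} $W=4^{1+1/\rho}K^p$ and $C=2W$.
\end{itemize}
In both, the sampling rate is $t=1/(C-W)\le K^{-p}$.

\begin{algorithm}[t!]
\begin{algorithmic}[1]
\STATE {\bf Build}$(Q)$, with $N=|Q|$:
\STATE set up Lemma \ref{lem:mean} for $Q$
\STATE for each $i$, find $z_i$ such that $m_i=D_i(z_i)$ has
$m_i^p\le(1+\delta)\min_yD_i(y)^p$\label{ln:center}
\STATE {\bf if} $N\le M$ or $\sum_im_i^p>1$ {\bf then return}
\STATE $h(x)\gets\sum_ih_i^-(x_i)$ for all $x\in Q$
\STATE $U\gets\emptyset$ in Setting A; \ $U\gets\{x\in Q:h(x)>W/2\}$ in Setting B
\FOR{$i=1,\dots,d$ and each point $\lambda$ of a rate-$t$ Poisson process on
$(0,\infty)$}
\STATE table $(i,\lambda)\gets\{x\in Q\setminus U:h_i^-(x_i)<\lambda\le
h_i^+(x_i)\}$, sorted by $x_i$
\ENDFOR
\FOR{each point $\lambda$ of a rate-$t$ Poisson process on $(W,C]$}
\STATE table $(0,\lambda)\gets Q\setminus U$, sorted by $h$
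\ENDFOR
\STATE cut each table into consecutive blocks of $\lfloor N/M\rfloor$ points (the
last may be smaller)
\STATE call {\bf Build} on every block, and on $U$ if it is nonempty
\medskip
\STATE {\bf Search}$(Q,q)$:
\STATE for each $i$, let $v_i^p$ be the larger of $m_i^p$ and the estimate from
Lemma \ref{lem:mean}(a)
\STATE {\bf if} $\sum_iv_i^p>1$ {\bf then} report the point from Lemma
\ref{lem:mean}(b) and {\bf return}\label{ln:stop}
\IF{$N\le M$}
\STATE for each $i$, draw an exponential variable $\lambda_i$ with mean $C$
\STATE report every $x\in Q$ with $|x_i-q_i|^p\ge\lambda_i$ for some $i$, and
{\bf return}
\ENDIF
\STATE open each table $(i,\lambda)$ with $i\ge1$ and $g_i^-<\lambda\le g_i^+$; it
{\it selects} its points with $|x_i-q_i|^p\ge\lambda$
\STATE $g\gets\sum_ig_i^-$; open each table $(0,\lambda)$; it {\it selects} its
points with $h(x)+g\ge\lambda$
\STATE call {\bf Search} on every block that holds a point selected by its table,
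and on $U$ if it is nonempty
\end{algorithmic}
\caption{{\tt QuantileHash} at one distance scale.}
\label{alg:main}
\end{algorithm}

Algorithm \ref{alg:main} builds a tree with root $P$. All its random choices are
independent, and only nonempty tables are stored. The windows are recomputed from
the points at each node. The score $h(x)$ plays the role that the centered norm
plays in {\tt DrusillaHash}: it marks points that are outlying regardless of the
query. The coordinate tables account for the rest of the distance.

Line \ref{ln:center} ensures that
\begin{equation}\label{eq:v}
\max(D_i(q_i),m_i)^p\le v_i^p\le(1+\delta)D_i(q_i)^p ,
\end{equation}
so Lemma \ref{lem:window} applies in every coordinate. A node with children has
$\sum_im_i^p\le1$, so the average of $h$ there is at most $2K^p$. Markov's
inequality then gives
\begin{equation}\label{eq:U}
(|U|/N)^\rho\le1/4 .
\end{equation}
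In particular, each child has at most half as many points as its parent, and the
tree has depth $O(\log n)$.

Let $e(x)=\sum_ie_i(x_i)$ denote the total excess of a point $x\in Q\setminus U$.
By Lemma \ref{lem:window}(a), a table $(i,\lambda)$ with $i\ge1$ selects $x$
exactly when
\[
\max(h_i^-(x_i),g_i^-)<\lambda\le|x_i-q_i|^p .
\]
The number of tables that select $x$ is therefore Poisson with mean
\begin{equation}\label{eq:mu}
\mu(x)=t\Big(e(x)+\big(\min(h(x)+g,\,C)-W\big)_+\Big).
\end{equation}

\begin{lemma}\label{lem:success}
Suppose $|Q|\le2^k$ and some $x^*\in Q$ has $\|x^*-q\|^p\ge C$. Then
{\bf Search}$(Q,q)$ reports a far point with probability at least $1/(k+2)$.
\end{lemma}

\begin{proof}
If the search stops at line \ref{ln:stop}, then \eqref{eq:v} and Lemma
\ref{lem:mean}(b) show that the reported point has
$\|x-q\|^p>(1+\delta)^{-2}\ge1/K$. If it does not stop and $N\le M$, then it
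reports $x^*$ with probability $1-\exp(-\|x^*-q\|^p/C)>1/2$.

In the remaining case we use induction on $k$. If $x^*\in U$, apply the hypothesis
to $U$. Otherwise, $e(x^*)+h(x^*)+g\ge\|x^*-q\|^p\ge C$, so \eqref{eq:mu} gives
$\mu(x^*)\ge t(C-W)=1$. Each table that selects $x^*$ leads to a separate child
containing $x^*$. These children succeed independently, each with probability at
least $1/(k+1)$. The search thus succeeds with probability at least
$1-e^{-1/(k+1)}\ge1/(k+2)$. \qed
\end{proof}

\begin{lemma}\label{lem:cost}
If $p=O(\log n)$, then {\bf Search}$(P,q)$ takes expected time $\tO(dn^\rho)$ for
every $q$, and {\bf Build}$(P)$ takes expected time $\tO(dn^{1+\rho})$.
\end{lemma}

\begin{proof}
We have $M^{-\rho}=M^\gamma/M\le K^p/M$, $t\le K^{-p}$ and $R^3>12$. Hence
\begin{equation}\label{eq:overhead}
3(t\Lambda+1)M^{-\rho}\le6\Lambda/M=12/R^4\le\delta .
\end{equation}

{\it Search.} Consider a node with $N>M$ at which the search does not stop, so
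that $\sum_iv_i^p\le1$. Let $\bar\mu=\frac1N\sum_{x\in Q\setminus U}\mu(x)$. We
claim that
\begin{equation}\label{eq:balance}
(|U|/N)^\rho+K^p\bar\mu\le1-\delta .
\end{equation}
In Setting A, the set $U$ is empty and Lemma \ref{lem:window}(c) gives
$\bar\mu\le tK^{4p}=K^{-2p}$. The left side is then at most $1/K\le1-\delta$. In
Setting B we have $g\le K^p\le W/2$, so $\mu(x)=te(x)\le t\|x-q\|^p$ for
$x\notin U$. Thus $K^p\bar\mu\le K^p/W\le1/16$. By \eqref{eq:U}, the left side is
at most $5/16<1-\delta$. This proves the claim.

The expected number of opened tables is at most $t\sum_ig_i^++1\le t\Lambda+1$.
The points selected by a table form a prefix and a suffix of it. Write
$\ell=\lfloor N/M\rfloor\ge N/(2M)$. If a table selects $j$ points, they meet at
most $j/\ell+3$ blocks, which we find by walking inward from the two ends. Summing
over the children $Q'$ that are searched,
\begin{align*}
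\E\sum_{Q'}|Q'|^\rho
&\le|U|^\rho+N\bar\mu\,\ell^{-\gamma}+3(t\Lambda+1)\ell^\rho\\
&\le N^\rho\big((|U|/N)^\rho+K^p\bar\mu+\delta\big)\le N^\rho .
\end{align*}
So at each depth, the expected sum of $|Q|^\rho$ over searched nodes is at most
$n^\rho$.

It remains to see that a node itself costs $\tO(dN^\rho)$ in expectation. If
$N>M$, this holds because $t\Lambda+1\le M^\rho$ by \eqref{eq:overhead}. If
$N\le M$, the expected number of pairs $(x,i)$ with $|x_i-q_i|^p\ge\lambda_i$ is
at most $N/C\le N/M^\gamma\le N^\rho$. We read these pairs off the sorted
coordinates, and spend $O(d)$ time on each to compute its distance.

{\it Build.} By Lemma \ref{lem:window}(b), the expected total length of the tables
at a node is at most $(2t\Lambda+1)N$. Summing now over all children, and using
\eqref{eq:U} and \eqref{eq:overhead},
\[
\E\sum_{Q'}|Q'|^{1+\rho}\le|U|^{1+\rho}+(2t\Lambda+1)N\ell^\rho
\le(1/4+\delta)N^{1+\rho}\le N^{1+\rho}.
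\]
It thus suffices to build one node in expected time $\tO(dN^{1+\rho})$.

If coordinate $i$ has range $L$, then $\min_yD_i(y)\ge L/(2N)$. The function $D_i$
is convex and $1$-Lipschitz, so ternary search to precision $\delta L/(4pN)$ finds
$z_i$ in time $\tO(N)$. We generate the $i$th Poisson process only up to
$\max_xh_i^+(x_i)$. Over all $i$ this gives at most $2t\Lambda N\le N^{1+\rho}$
levels in expectation. Taking the points in order of $x_i$, we locate each window
by binary search and append the point to its tables. This costs $\tO(dN)$ plus the
total table length, whose expectation is at most $N^{1+\rho}$. \qed
\end{proof}

Combining the two lemmas over a few scales gives our main result.

\begin{theorem}\label{thm:main}
Fix $c\in(1,1+\sqrt2]$ and $\zeta>0$. There is a data structure for
$c$-approximate furthest neighbors in $\ell_p^d$ with expected search time
$\tO(dn^{1-\gamma})$ and expected setup time and space $\tO(dn^{2-\gamma})$. It
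answers each query correctly with probability at least $1-n^{-2}$. We may take
\begin{enumerate}
\item[(a)] $\gamma=\gs(c)/200$, for every $p\in[1,\infty]$;
\item[(b)] $\gamma=\gs(c)-\zeta$, for every $p\ge p_0(c,\zeta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p=\infty$, store the two extremes of each coordinate. If $c^p\ge2n$, then
Lemma \ref{lem:mean}(b) with $\delta=1$ already finds a point with
$\|x-q\|^p\ge F(q)^p/(2n)$. We may therefore assume $p=O(\log n)$.

Let $c_0=(KC)^{1/p}$, and suppose that $c/c_0$ exceeds a constant larger than $1$.
Fix $x_0\in P$ and put $\Delta=F(x_0)$. If $\|q-x_0\|\ge\Delta/(c-1)$, then $x_0$
is a valid answer. Otherwise $\Delta/2\le F(q)\le c\Delta/(c-1)$. Cover this
interval by $O(1)$ radii in geometric progression with ratio $c/c_0$, starting at
$\Delta/2$. For each radius $r$, rescale so that $r^p=C$, and build $O(\log^2n)$
independent trees. A query searches all the trees and returns the furthest among
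$x_0$ and the reported points. Consider the largest radius $r\le F(q)$. By Lemma
\ref{lem:success}, with probability at least $1-n^{-2}$ its trees report a point
at distance at least $r/c_0\ge F(q)/c$. Lemma \ref{lem:cost} gives the running
times, with $\gamma$ as in \eqref{eq:gamma}. It remains to choose $K$.

(a) Use Setting A with $K=c^{1/8}$. Then $c_0\le K^7$, so $c/c_0\ge c^{1/8}$. Put
$R_c=\frac{c+1}{c-1}=\coth(\frac12\ln c)>2$. Concavity of $\tanh$ gives
$R=\coth(\frac1{16}\ln c)\le8R_c\le R_c^4$. Hence
$\gamma\ge\frac16\cdot\frac18\cdot\frac14\,\gs(c)\ge\gs(c)/200$.

(b) Use Setting B with a fixed $K<c$ such that $\gs(K)\ge\gs(c)-\zeta/2$. We have
$\rho\ge1-\gs(K)>0$ for all $p$, so $c_0=K(8K\cdot4^{1/\rho})^{1/p}$ tends to $K$
as $p\to\infty$. Also $\gamma\to\gs(K)$. For large $p$ we thus have
$c/c_0\ge\sqrt{c/K}$ and $\gamma\ge\gs(c)-\zeta$. \qed
\end{proof}

Querying with every point of $P$ gives $c$-approximations to all furthest
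neighbors, and hence to the diameter, in expected time $\tO(dn^{2-\gamma})$. We
can also save space by splitting $P$ into groups of $n^\beta$ points, for
$0\le\beta\le1$. Up to factors $\tO(d)$, the search time $T$ and space $S$ are
then
\begin{equation}\label{eq:tradeoff}
T=n^{1-\beta\gamma},\qquad S=n^{1+\beta(1-\gamma)},\qquad\text{so that}\qquad
T^{1-\gamma}S^\gamma=n .
\end{equation}

\section{Guaranteed approximation from a fixed list}

{\tt DrusillaHash} compares every query with the same list of candidates. We now
ask when a short list of this kind can be correct for all queries. In any metric,
a point together with its furthest neighbor gives factor $3$. For large $p$ the
factor can be lowered to about $1+\sqrt2$, which is where our search exponent
vanishes. We use a result of Jiang, Munagala and Wang.

\begin{lemma}[{\cite[Theorem 1]{jmw}}]\label{lem:committee}
Let finitely many weighted voters rank a finite set of candidates, with ties
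allowed. For every integer $k\ge1$ there is a committee of at most $k$ candidates
with the following property. For each candidate $x$, the voters who strictly
prefer $x$ to all committee members hold at most a $32/k$ fraction of the weight.
\end{lemma}

The cited theorem has voters of equal weight. General weights follow by
duplicating voters and taking a limit.

\begin{theorem}\label{thm:list}
Fix $c>1+\sqrt2$ and let $p_0(c)\le p<\infty$. Every finite $P\subset\ell_p^d$ has
a subset of size $e^{O_c(p)}$, independent of $n$ and $d$, that contains a
$c$-approximate furthest neighbor of every $q\in\R^d$.
\end{theorem}

\begin{proof}
Assume $p\ge2$, and fix $\eta\in(0,1)$ with $1+\sqrt2+\eta<c$. We begin with the
greedy enclosing-ball construction of \cite{bhi}. Let $L_0$ start as a diametral
pair, and let $z$ and $r$ be the center and radius of its smallest enclosing ball.
While some $x\in P$ has $\|x-z\|>(1+\eta)r$, add $x$ to $L_0$ and update the ball.

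Let $z'$ and $r'$ be the values after one such step. Take the point $s$ of the old
set that is furthest from $(z+z')/2$. Clarkson's inequality for $s-z$ and $s-z'$
gives
\[
r^p+\|(z-z')/2\|^p\le(r^p+r'^p)/2 .
\]
Since $(1+\eta)r<r'+\|z-z'\|$, either $r'\ge(1+\eta/2)r$ or $\|z-z'\|\ge\eta r/2$.
In both cases $r'^p\ge(1+(\eta/4)^p)r^p$. The radius can at most double in total,
so there are at most $p(4/\eta)^p$ steps. From now on $z$ and $r$ denote the final
values.

Fix $x_0\in L_0$. For each coordinate $i$ create two voters of weight
$|z_i-x_{0,i}|^p$. One prefers points with larger $i$th coordinate, and the other
prefers smaller. Let $L_1$ be the committee from Lemma \ref{lem:committee} for
$k=\lceil(1+\sqrt2)^p\rceil$. Our list is $L_0\cup L_1$.

Given $q$, let $f$ be its largest distance to a point of the list. Then $f\ge r$.
For $x\in P$, let $Z$ be the set of coordinates in which $x$ lies outside the
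range of $L_1$. For $i\notin Z$ we have
$|x_i-q_i|^p\le\sum_{s\in L_1}|s_i-q_i|^p$, so these coordinates contribute at
most $kf^p$ to $\|x-q\|^p$. On $Z$, the choice of $L_1$ gives
$\|(z-x_0)_Z\|^p\le(64/k)r^p$, and hence
\[
\|(x-q)_Z\|\le\|x-z\|+\|(z-x_0)_Z\|+\|x_0-q\|\le\big(2+\eta+(64/k)^{1/p}\big)f .
\]
Therefore $F(q)/f\le\big(k+(2+\eta+(64/k)^{1/p})^p\big)^{1/p}$. Since
$2+1/(1+\sqrt2)=1+\sqrt2$, this bound tends to $1+\sqrt2+\eta<c$ as $p\to\infty$.
\qed
\end{proof}

\section{Lower bounds}

Polynomial lower bounds on the search time of unrestricted data structures are
beyond current techniques, so we work in a model of hashing. A {\bf filter tree}
is a rooted tree with a test of the query at each non-root node and a reference
point at each leaf. Let $B_u$ be the set of queries that pass all tests from the
root to $u$. A query {\it touches} the root, and it touches each node whose parent
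$u$ has $q\in B_u$. Its cost is the number of touched nodes. It succeeds if a
touched leaf holds a valid answer.

A {\it scheme} builds a random filter tree from $P$, with unlimited computation.
Restrict all coordinates to a fixed finite alphabet. The scheme has {\it
description length} $w$ if all its sets $B_u$ belong to a family of at most $2^w$
sets. This family may depend on the random seed but not on $P$. The shape of the
tree, and the choice of sets from the family, may depend on $P$ arbitrarily.

Fixed lists are filter trees, and so are hash tables whose keys are read one bit
at a time. {\tt QuantileHash} is also one, up to logarithmic factors, once we
place balanced binary trees over its tables and blocks. Each of its tests is
determined by $O(d)$ coordinate histograms, $O(1)$ points and $O(1)$ levels. A
level matters only through its position among $2^{O(d)}$ values. A path has
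polylogarithmically many tests, so $w=\tO(d)$.

We need two lemmas. The first limits the correlation of sparse bits.

\begin{lemma}\label{lem:hyper}
Let $a,b\in(0,1)$ with $a+b\ge1$. There is $\theta=\theta(a,b)\in(0,1]$ with the
following property. Let two bits equal $1$ with probabilities
$\sigma,\tau\in(0,\frac12]$, and both equal $1$ with probability $\pi$, where
$\sigma\tau\le\pi\le\theta\min(\sigma,\tau,\sigma^a\tau^b)$. If $(X,Y)$ consists
of $d$ independent copies of this pair, then for all sets $A,B$,
\begin{equation}\label{eq:hyper}
\Pr(X\in A,\,Y\in B)\le\Pr(X\in A)^a\Pr(Y\in B)^b .
\end{equation}
\end{lemma}

\begin{proof}
We show that $\E f(X)f'(Y)\le(\E f(X)^{1/a})^a(\E f'(Y)^{1/b})^b$ for all
functions $f,f'\ge0$. This inequality can be applied one coordinate at a time, so
it suffices to take $d=1$. Normalize both means to $1$, and write $f(1)=1+\xi$ and
$f'(1)=1+\xi'$. The left side equals
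\[
1+\frac{(\pi-\sigma\tau)\,\xi\xi'}{(1-\sigma)(1-\tau)}\le1+4\pi|\xi\xi'| .
\]
Let $\psi_a(\xi)=(1+\xi)^{1/a}-1-\xi/a\ge0$, $\Phi=\sigma\psi_a(\xi)$ and
$\Phi'=\tau\psi_b(\xi')$. Since $\E f^{1/a}=1+\E\psi_a(f-1)\ge1+\Phi$, the right
side is at least $1+V$, where $V=(1+\Phi)^a(1+\Phi')^b-1$.

Let $\lesssim$ hide constants that depend only on $a$ and $b$. We have
$\xi^2\lesssim\psi_a(\xi)$ on $[-1,1]$ and $\xi^{1/a}\lesssim\psi_a(\xi)$ on
$[1,\infty)$. Moreover,
\[
\min(\Phi,\Phi^a)+\min(\Phi',\Phi'^b)\lesssim V\qquad\text{and}\qquad
\Phi^a\Phi'^b\lesssim V .
\]
The second bound follows from the first and $a+b\ge1$ when $\Phi,\Phi'\le1$.
Otherwise it follows from $1+V\ge2^{\min(a,b)}$. Up to symmetry there are three
cases:
\begin{itemize}
\item If $|\xi|,|\xi'|\le1$, then
$\pi|\xi\xi'|\le\theta(\sigma\xi^2+\tau\xi'^2)\lesssim\theta V$.
\item If $\xi>1\ge|\xi'|$, then
$\pi|\xi\xi'|\le\theta\min(\sigma\xi^{1/a},\sigma^a\xi)\lesssim\theta V$.
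\item If $\xi,\xi'>1$, then
$\pi\xi\xi'\le\theta\sigma^a\tau^b\xi\xi'\lesssim\theta\Phi^a\Phi'^b\lesssim\theta V$.
\end{itemize}
For small $\theta$ we obtain $4\pi|\xi\xi'|\le V$. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
Let $(X,Y)$ be finitely supported and satisfy \eqref{eq:hyper} with
$a,b\in(0,1)$. Draw $n$ independent copies $(x^j,q^j)$, and let a scheme of
description length $w$ build a tree on $x^1,\dots,x^n$. Suppose that, on every
input, its expected size is at most $S$ and its expected query cost is at most
$T$. For uniformly random $j$, the query $q^j$ touches a leaf holding the $j$th
point with probability at most $0.1+(w+6)\,n^{-a}T^bS^{1-b}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $Y$. Call $x$ {\it special} for a set $B$ if
\[
\Pr(Y\in B\mid X=x)>n^{1-a}\nu(B)^b .
\]
Applying \eqref{eq:hyper} to the set $A$ of special points gives
$\Pr(X\in A)\le1/n$. The number $Z$ of indices $j$ with $x^j$ special therefore
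has $\E2^Z\le(1+1/n)^n<3$. By Markov's inequality and a union bound, with
probability at least $0.9$ every set in the family has at most $w+5$ special
indices. Fix the data and the tree in this event.

No point is special for the set at the root. Suppose $q^j$ touches a leaf holding
the $j$th point. Charge $j$ to the first node $u$ on the path to that leaf such
that $x^j$ is special for $B_u$, or to the leaf if there is no such node. Let $u'$
be the parent of $u$. Then $q^j\in B_{u'}$, and $x^j$ is not special for $B_{u'}$.
At most $w+6$ indices can be charged to any one node. The conditional probability
that we are bounding is thus at most
\[
\frac{w+6}n\sum_un^{1-a}\nu(B_{u'})^b .
\]
The sum $\sum_u\nu(B_{u'})$ is at most the expected cost of an independent query
drawn from $\nu$. H\"older's inequality therefore gives
$\E\sum_u\nu(B_{u'})^b\le T^bS^{1-b}$. \qed
\end{proof}

The hard instance rests on the same identity \eqref{eq:identity} as the algorithm.

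\begin{theorem}\label{thm:lower}
Fix $c\in(1,1+\sqrt2)$, $\zeta>0$ and $\kappa\ge1$. For every fixed finite
$p\ge p_0(c,\zeta,\kappa)$ there are a four-letter alphabet and a dimension
$d=O(\log n)$ such that the following hold in $\ell_p^d$ for large $n$.
\begin{enumerate}
\item[(a)] There is an $n$-point set in which each point is the only
$c$-approximate furthest neighbor of some query.
\item[(b)] Suppose that a scheme of description length $n^{o(1)}$ finds
$c$-approximate furthest neighbors with probability at least $2/3$, with expected
size at most $S\le n^\kappa$ and expected query cost at most $T$. Then
\[
T\ge n^{1-\gs(c)-\zeta}\qquad\text{and}\qquad
T^{1-\gs(c)}S^{\gs(c)}\ge n^{1-\zeta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $K\in(c,1+\sqrt2)$, and let $R=\frac{K+1}{K-1}>K$ and $\gamma'=\gs(K)$.
Thus $R^{\gamma'}=K$. We use two choices of parameters:
\begin{itemize}
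\item[(i)] $(s_1,s_2)=(R,K)$, \ $a=1-\gamma'$, \ and any $b\in[\gamma',1)$;
\item[(ii)] $(s_1,s_2)=(K,R)$, \ $b=1-\gamma'$, \ and any $a\in[\gamma',1)$.
\end{itemize}
Put $\sigma=s_1^{-p}$, $\tau=s_2^{-p}$ and $\pi=\theta(a,b)R^{-p}$. In both cases
$s_1^as_2^b\le R^{1-\gamma'}K=R$, so $\min(\sigma,\tau,\sigma^a\tau^b)=R^{-p}$.
For large $p$ we also have $\sigma,\tau\le\frac12$ and $\sigma\tau\le\pi$. Lemma
\ref{lem:hyper} therefore applies.

Encode the reference bits $0,1$ by the values $0,\,1+s_1$, and the query bits
$0,1$ by the values $1,\,-s_2$. The bit pairs $00$, $10$, $01$ and $11$ then give
coordinate distances
\[
1,\qquad s_1,\qquad s_2,\qquad1+K+R=KR,
\]
where the last equality is \eqref{eq:identity}. For independent bits, each of the
four pairs contributes at most $1$ to the expected $p$th power of the distance.
For the correlated bits, the last pair alone contributes $\pi(KR)^p=\theta K^p$.
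This exceeds $10c^p$ when $p$ is large.

Draw $n$ independent pairs $(x^j,q^j)$, with $d$ a sufficiently large multiple of
$\log n$, depending on $p$. By Hoeffding's inequality, with probability $1-o(1)$,
\[
\|x^k-q^j\|^p\le5d\quad\text{and}\quad\|x^j-q^j\|^p>5c^pd\qquad
\text{for all }j\ne k .
\]
Then $x^j$ is the only valid answer for $q^j$. This proves (a).

For (b), Lemma \ref{lem:tree} now gives $T^bS^{1-b}\ge n^{a-o(1)}$. Recall that
$T\ge1$ and $S\le n^\kappa$. Choices (i) and (ii) give, respectively,
\[
T\ge n^{1-\gamma'-\kappa(1-b)-o(1)},\qquad
T^{1-\gs(c)}S^{\gs(c)}\ge n^{a-\kappa(\gamma'-\gs(c))-o(1)} .
\]
To finish, take $K$ close to $c$, take $b$ close to $1$ in (i), and take $a$ close
to $1$ in (ii). These choices are made before $p_0$ is fixed. \qed
\end{proof}

As $p\to\infty$, the two inequalities in (b) match Theorem \ref{thm:main}(b) and
the whole curve \eqref{eq:tradeoff}. In this limit, space $n^{2-\gs(c)}$ is needed
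to reach search time $n^{1-\gs(c)}$, and no fixed polynomial amount of further
space lowers the search exponent.

\section{Conclusion}

Hash tables built from coordinate quantiles give sublinear approximate furthest
neighbor search in every $\ell_p$ norm, with an exponent that does not deteriorate
as $p$ grows. Under the Strong Exponential Time Hypothesis, this separates
furthest from nearest neighbor search, and so gives a worst-case counterpart to
the difference that Curtin and Gardner observed. In the limit of large finite $p$,
we have found the optimal tradeoff for filter trees and the threshold $1+\sqrt2$
for fixed lists.

Our exponents are sharp only in that limit, and we have not optimized the constant
$200$ or tested the algorithm in practice. It is natural to ask whether the saving
$\gs(c)$ itself can be attained for every $p$, and whether {\tt QuantileHash} can
be made deterministic or dynamic at the same cost.

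\begin{thebibliography}{99}

\bibitem{cg} R.R. Curtin and A.B. Gardner. Fast approximate furthest neighbors
with data-dependent hashing. arXiv:1605.09784, 2016.

\bibitem{giv} A. Goel, P. Indyk, and K. Varadarajan. Reductions among high
dimensional proximity problems. In {\it SODA}, 2001.

\bibitem{as} P.K. Agarwal and R. Sharathkumar. Streaming algorithms for extent
problems in high dimensions. {\it Algorithmica}, 72, 2015.

\bibitem{psss} R. Pagh, F. Silvestri, J. Sivertsen, and M. Skala. Approximate
furthest neighbor in high dimensions. In {\it SISAP}, 2015.

\bibitem{indyk03} P. Indyk. Better algorithms for high-dimensional proximity
problems via asymmetric embeddings. In {\it SODA}, 2003.

\bibitem{bgg} K. Banihashem, J. Giliberti, P. Gokhale, S. Goudarzi, M. Hajiaghayi,
Y. Liu, M. Monemizadeh, and S. Silwal. Adversarially robust approximate furthest
neighbor. arXiv:2605.16618, 2026.

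\bibitem{ajz} A. Andoni, S. Jiang, and S. Zharkov. Approximate orthogonal vectors
and diameter via regularity lemma. In {\it STOC}, 2026. arXiv:2612.23332.

\bibitem{hm} M. Hajiaghayi and M. Monemizadeh. Finding the farthest in high
dimensions: dynamic diameter and farthest-neighbor search. arXiv:2611.17050, 2026.

\bibitem{bg} Y. Bartal and L.-A. Gottlieb. Approximate nearest neighbor search for
$\ell_p$-spaces ($2<p<\infty$) via embeddings. arXiv:1512.01775, 2015.

\bibitem{kp} R. Krauthgamer and N. Petruschka. Fast nearest neighbor search for
$\ell_p$ metrics. arXiv:2603.21148, 2026.

\bibitem{indyk01} P. Indyk. On approximate nearest neighbors under $\ell_\infty$
norm. {\it Journal of Computer and System Sciences}, 63, 2001.

\bibitem{williams} R. Williams. A new algorithm for optimal 2-constraint
satisfaction and its implications. {\it Theoretical Computer Science}, 348, 2005.

\bibitem{cp} T. Christiani and R. Pagh. Set similarity search beyond MinHash. In
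{\it STOC}, 2017.

\bibitem{chen} L. Chen. On the hardness of approximate and exact (bichromatic)
maximum inner product. In {\it CCC}, 2018.

\bibitem{alrw} A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal
hashing-based time-space trade-offs for approximate near neighbors. In {\it SODA},
2017.

\bibitem{ak} T.D. Ahle and J.B.T. Knudsen. Subsets and supermajorities: optimal
hashing-based set similarity search. In {\it FOCS}, 2020.

\bibitem{ar} A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent
locality-sensitive hashing. In {\it SoCG}, 2016.

\bibitem{jmw} Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee
selection. In {\it STOC}, 2020. arXiv:1910.14008.

\bibitem{bhi} M. B\u{a}doiu, S. Har-Peled, and P. Indyk. Approximate clustering
via core-sets. In {\it STOC}, 2002.

\end{thebibliography}

\end{document}
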